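# On Translation Invariance and the Optimal Inputs of Square Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Saxe et al. (2011) showed that a square-pooling unit with one real filter and circular convolution is maximally activated, among norm-one inputs, by a sinusoid at the filter's strongest frequency. Their proof diagonalizes the convolution in the Fourier basis. In this paper we ask whether that machinery is needed. It is not: the optimal inputs and their multiples form a subspace closed under translation, and factoring $t^n-1$ produces a single wave inside it. The proof is self-contained, and uses no Parseval identity, convolution theorem or spectral theorem. It needs no assumption on the zero frequency, and it determines exactly which phases give norm one. We then recover the companion result for valid convolution, with less than half the original error constant.

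## 1. Introduction

Convolutional pooling networks can yield useful features even when their filters are random (Jarrett et al., 2009). To explain this, Saxe et al. (2011) studied a unit that convolves its input with one filter and sums the squared responses. Their main theorem says that, for circular convolution, a sinusoid is an optimal input however irregular the filter may be.

Their proof writes the convolution as a doubly block circulant matrix, quotes its diagonalization by the Fourier transform, and then imposes a condition on the Fourier coefficients to make the optimizer real. Later work on the singular values of convolutional layers rests on the same diagonalization (Sedghi et al., 2019; Delattre et al., 2024). The simplest version we know drops the matrices and combines Parseval's identity with the convolution theorem. In each case one computes the response to every input in order to find the best one.

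This suggests two questions: (1) Can the best input be found without analyzing all the others? and (2) Which properties of the unit force it to be a sinusoid?

Section 2 answers both. Because the unit sums squares, optimal inputs can be added. Because it pools over all positions, they can be shifted. These operations, with scaling, turn any optimal input into a wave. Section 2.1 treats valid convolution, and Section 3 compares the argument with the Fourier proofs.

The ingredients are classical, and our contribution is to assemble them into a proof of this theorem. It is standard that the maximizers of a Rayleigh quotient, together with zero, form a subspace (see Embry, 1970, for a general form). Factoring an annihilating polynomial to find an eigenvector is the device of Axler (1995). Closest in spirit is Bamieh (2018), who derives the one-dimensional Fourier basis from the shift operator and uses it to diagonalize circulant matrices. We need only one eigenvector of the shifts, and never show that the waves form a basis.

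## 2. Characterizing the Optimal Input by Symmetry

We use the model of Saxe et al. (2011): a filter $f\in\mathbb R^{k\times k}$ is applied with stride one to an input $x\in\mathbb R^{n\times n}$, where $n\ge k$. Indices start at zero, input indices are read modulo $n$, and $\|\cdot\|$ is the Euclidean norm of the entries. The filter responses are

$$(Cx)[m,s]=\sum_{a,b=0}^{k-1}f[a,b]\,x[m-a,s-b].$$

The circular unit pools all the responses, and the valid unit pools those that do not wrap around:

$$p_c(x)=\|Cx\|^2,\qquad p_v(x)=\sum_{m,s=k-1}^{n-1}\big|(Cx)[m,s]\big|^2 .$$

For $v,h\in\{0,\dots,n-1\}$, the amplitude of the frequency $(v,h)$ in the zero-padded filter is

$$A(v,h)=\Big|\sum_{a,b=0}^{k-1}f[a,b]\,e^{-2\pi i(av+bh)/n}\Big|.$$

Let $M$ be the largest amplitude, and call $(v,h)$ *maximal* if $A(v,h)=M$.

**Theorem 2.1** *Let $f\in\mathbb R^{k\times k}$ and $n\ge k$, let $(v,h)$ be any maximal frequency, and put*

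$$x_\phi[m,s]=\frac{\sqrt2}{n}\cos\Big(\frac{2\pi mv}{n}+\frac{2\pi sh}{n}+\phi\Big).\tag{1}$$

*Then $p_c(x)\le M^2\|x\|^2$ for every input $x$, with equality for every $x_\phi$. Moreover $\|x_\phi\|=1$ for every $\phi$, unless $n$ divides both $2v$ and $2h$, in which case $\|x_\phi\|^2=1+\cos2\phi$. In particular, $x_{\pi/4}$ and $x_{-\pi/4}$ always have norm one and maximize $p_c$ among norm-one inputs.*

This contains Theorem 2.1 of Saxe et al. (2011) and refines it in two ways.

1. *The zero frequency need not be excluded.* At $\phi=\pm\pi/4$ the same normalization works at every frequency. These sinusoids are the Hartley waves (Bracewell, 1983).

2. *The exception on the phase is necessary.* Take $n$ even and $f=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Then $A(v,h)=4|\sin(\pi v/n)\sin(\pi h/n)|$, so the only maximal frequency is $(n/2,n/2)$, and $x_{\pi/2}=0$. For such filters the unspecified phase in the original statement must be read as a suitable phase.

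The idea of the proof is as follows. Start from any optimal input, allowing complex entries. Subtracting a multiple of it from its translate gives either zero or, up to scale, another optimal input. Repeating this with each $n$th root of unity as the multiplier must end in zero, because $n$ shifts return an image to itself. Just before the input vanishes, it is proportional to its own translate. Doing the same in the other direction leaves a wave. Appendix A gives the complete proof.

### 2.1. The Same Sinusoids Nearly Maximize the Valid Unit

The valid unit discards a fraction

$$\delta=1-\Big(1-\frac{k-1}{n}\Big)^2\le\frac{2(k-1)}{n}\tag{2}$$

of the responses. A sinusoid of suitable phase loses at most this fraction of its activation.

**Theorem 2.2** *Let $f$, $n$ and $x_\phi$ be as in Theorem 2.1. For at least one of the phases $\phi=\pm\pi/4$, every norm-one input $x$ satisfies*

$$p_v(x)-p_v(x_\phi)\le\delta M^2\le 2k^2(k-1)\|f\|^2\,n^{-1}.\tag{3}$$

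*With both bounds doubled, (3) holds for every phase such that $\|x_\phi\|=1$.*

Either form implies Theorem 2.2 of Saxe et al. (2011), whose bound is $4k^3\|f\|^2n^{-1}$. We keep their comparison of $p_v$ with $p_c$, and replace their estimate of the boundary terms by $\cos^2+\sin^2=1$. This is the quadrature principle familiar from energy models of vision (Adelson & Bergen, 1985). The proof is in Appendix B.

## 3. What Does the Symmetry Argument Save?

The natural benchmark is the Parseval proof. With $\hat x$ denoting the unitary Fourier transform of $x$, it reads

$$p_c(x)=\sum_{v,h}A(v,h)^2\,|\hat x(v,h)|^2\le M^2\|x\|^2,\tag{4}$$

followed by a check that (1) attains equality and has norm one.

If the identity in (4) may be quoted, the upper bound takes one line, and our proof is not shorter than that. But this identity is the diagonalization of $p_c$, and it contains the whole difficulty of the theorem. To establish it, one shows that the $n^2$ waves are orthogonal and span all inputs, and then expands a general input and its response in them.

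Our argument omits all of this, as Table 1 shows. In its place it uses three elementary facts: a continuous function attains its maximum on a sphere, the parallelogram law, and the factorization of $t^n-1$. The activation is computed only for single waves, and the only cancellation of roots of unity occurs in checking the factor $\sqrt2/n$. This is the sense in which the proof is simpler.

*Table 1. What each proof of Theorem 2.1 uses.*

| | Saxe et al. | Parseval proof | Appendix A |
|---|---|---|---|
| Block circulant matrices | yes | no | no |
| Eigenvalue characterization of the maximum | yes | no | no |
| The waves form an orthogonal basis | yes | yes | no |
| Fourier expansion of a general input and its response | yes | yes | no |
| The three elementary facts above | no | no | yes |

## 4. Conclusion

Saxe et al. (2011) read frequency selectivity and translation invariance off their formula for the optimal input. For the circular square-pooling unit, the first property follows from the second. The proof that some wave is optimal uses only that the activation is a shift-invariant sum of squares of linear responses. The values of the filter enter afterwards, to decide which wave it is. This explains why a random filter has a sinusoidal optimal input just as a trained one does.

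## A. Proof of Theorem 2.1

Allow complex inputs. Let $\lambda$ be the maximum of $p_c$ on the unit sphere of $\mathbb C^{n\times n}$, so that

$$q(x)=\lambda\|x\|^2-\|Cx\|^2\ge0\quad\text{for all }x,$$

and the set $V=\{x:q(x)=0\}$ contains a nonzero input. Define the shifts $(Sx)[m,s]=x[m+1,s]$ and $(Tx)[m,s]=x[m,s+1]$. The *wave* of frequency $(v,h)$ is $w[m,s]=e^{2\pi i(mv+sh)/n}$.

**Step 1: $V$ is a subspace closed under shifts and conjugation.** The parallelogram law gives

$$q(x+y)+q(x-y)=2q(x)+2q(y).$$

If $x,y\in V$, the two nonnegative terms on the left sum to zero, so $x+y\in V$. Multiples of $x$ clearly lie in $V$. Shifting or conjugating $x$ does the same to $Cx$, since $f$ is real, and so leaves $q$ unchanged.

**Step 2: $V$ contains a wave.** We have

$$\prod_{\alpha^n=1}(S-\alpha I)=S^n-I=0.$$

Apply these factors one at a time to a nonzero $x\in V$, and let $y$ be the last nonzero array in the sequence, possibly $x$ itself. Then $y\in V$, and the next factor kills it, so $Sy=\alpha y$ with $\alpha^n=1$. Starting from $y$ and using $T$, we get in the same way a nonzero $z\in V$ with $Tz=\beta z$ and $\beta^n=1$. Since $T$ commutes with $S$, we still have $Sz=\alpha z$. Hence $z[m,s]=\alpha^m\beta^s z[0,0]$, a nonzero multiple of a wave.

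**Step 3: the waves in $V$ are those of maximal frequency.** A wave $w$ of any frequency $(v,h)$ satisfies $w[m-a,s-b]=w[-a,-b]\,w[m,s]$. Therefore

$$\big|(Cw)[m,s]\big|=A(v,h)\quad\text{at every position},\tag{5}$$

and $q(w)=n^2\big(\lambda-A(v,h)^2\big)$. These numbers are all nonnegative, and by Step 2 one of them is zero. So $\lambda=M^2$, and $w\in V$ exactly when its frequency is maximal. For such a wave, Step 1 gives

$$x_\phi=\frac{e^{i\phi}w+e^{-i\phi}\overline w}{\sqrt2\,n}\in V.$$

This proves the inequality, with equality for every $x_\phi$.

**Step 4: normalization.** Let $\sigma$ be the mean of the numbers $w[m,s]^2$. From $2\cos^2\theta=1+\cos2\theta$ we get $\|x_\phi\|^2=1+\operatorname{Re}(e^{2i\phi}\sigma)$. Shifting $m$ or $s$ by one leaves $\sigma$ unchanged, yet multiplies it by $e^{4\pi iv/n}$ or $e^{4\pi ih/n}$. So $\sigma=0$ unless $n$ divides both $2v$ and $2h$, in which case every $w[m,s]^2$ equals 1 and $\sigma=1$. □

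*Remark.* The appendix of Saxe et al. (2011) also describes all complex maximizers as mixtures of maximal waves. This follows from the same steps. The elements of $V$ orthogonal to every maximal wave form a subspace. It is closed under shifts, since shifts preserve inner products and only rescale waves. If it were nonzero, Step 2 would find a wave in it. That wave would be maximal by Step 3, and so orthogonal to itself. Hence the maximal waves span $V$.

## B. Proof of Theorem 2.2

Let $d=p_c-p_v\ge0$ be the sum of squared responses at the $\delta n^2$ discarded positions. If $\|x\|=\|x_\phi\|=1$, Theorem 2.1 gives

$$p_v(x)\le p_c(x)\le p_c(x_\phi)=p_v(x_\phi)+d(x_\phi),$$

so it suffices to bound $d(x_\phi)$.

Let $w$ be the wave of the chosen maximal frequency. The inputs $x_\phi$ and $x_{\phi-\pi/2}$ are the real and imaginary parts of $\frac{\sqrt2}{n}e^{i\phi}w$. Since $f$ is real, (5) shows that their squared responses add up to $2M^2/n^2$ at every position. Summing over the discarded positions,

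$$d(x_\phi)+d(x_{\phi-\pi/2})=2\delta M^2 .$$

Thus $d(x_\phi)\le2\delta M^2$ for every phase. Taking $\phi=\pi/4$ shows that one of the two norm-one inputs $x_{\pm\pi/4}$ has $d\le\delta M^2$. Finally, Cauchy–Schwarz gives $M^2\le k^2\|f\|^2$, which with (2) yields the second inequality in (3). □
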